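\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\hcmtl}{\textsf{HCMTL*}}
\newcommand{\mso}{\mathrm{MSO}(<,+1)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\myparagraph}[1]{\vspace*{0.15cm}\noindent{\bf #1.}}

\title{Distinguishing real time systems by branching hyperproperties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic {\hcmtl} of Deka, Zhang, Chadha and Viswanathan expresses branching hyperproperties of timed automata. We ask when two timed automata satisfy the same sentences, taking the logic to be closed under negation and to have integer interval endpoints. For the interval-based semantics, we characterize this equivalence by a game in which one player deforms time and the other pins it down with previously quantified executions. The equivalence is strictly coarser than bisimilarity. Deciding it is $\Pi^0_1$-complete, and remains so with rational endpoints. It becomes decidable when an integer time horizon is given, by an argument based on Higman's lemma. For the point-based semantics with positive, strictly increasing timestamps, the equivalence is timed bisimilarity restricted to configurations that can still accept, and is decidable even without a horizon.
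\end{abstract}

\section{Introduction}

Security guarantees such as the absence of timing leaks are \emph{hyperproperties}~\cite{cs}: they relate several executions of a system. Some of them, like unlinkability, also depend on the moments at which executions branch from one another. Deka, Zhang, Chadha and Viswanathan~\cite{dzcv} introduced the logic {\hcmtl} to state such requirements for timed automata~\cite{ad}. They gave it an interval-based and a point-based semantics, and showed that in both cases verification is undecidable in general and decidable up to a time horizon.

A model is often simplified before it is verified and modified afterwards. It is therefore natural to ask when one model can replace another without changing the truth of \emph{any} specification. For finite untimed systems the answer is known. Two systems satisfy the same \textsf{CTL*} sentences exactly when they are bisimilar~\cite{bcg}, and the same holds for \textsf{HyperCTL*}~\cite{hyperctl,fr}. Since timed bisimilarity is decidable~\cite{cerans}, one may expect {\hcmtl} to induce a decidable form of bisimilarity too.

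Two features of the logic make this doubtful. First, it has no clocks of its own. When a subformula starts a new branch, it has no record of when the system last reset a clock. Second, the executions quantified earlier are still available, and their observable changes can serve as reference points in time. Thus the precision with which the logic measures a system depends on the executions that the system itself supplies.

\myparagraph{Our contributions}
We determine the equivalence that {\hcmtl} induces on timed automata, and its decidability. Unless stated otherwise, the logic has classical negation (see Remark~\ref{rm:neg}) and integer interval endpoints, and horizons are integers. For the interval-based semantics we characterize equivalence by a game (Theorem~\ref{thm:game}). Before answering a move, Duplicator may deform the time line, provided that she fixes the present and every future time at which an earlier execution visibly changes. The resulting equivalence is strictly coarser than bisimilarity, even over bounded time (Example~\ref{ex:strict}).

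\myparagraph{Bounded-time equivalence}
We show that equivalence up to a horizon is decidable in the interval-based semantics (Theorem~\ref{thm:bounded}). The algorithm of~\cite{dzcv} handles one sentence at a time, so it only semi-decides inequivalence. To treat all sentences at once, we have to control an unbounded supply of reference points. We do so with Higman's lemma.

\myparagraph{General equivalence}
Without a horizon, equivalence in the interval-based semantics is $\Pi^0_1$-complete (Theorem~\ref{thm:general}). It is undecidable already for two automata that differ in the strictness of a single guard. This is not caused by a lack of precision in the constants: the result also holds when formulas may use all rational endpoints.

\myparagraph{Point-based semantics}
Here, with positive and strictly increasing timestamps, equivalence is timed bisimilarity restricted to configurations that can still accept. It is decidable with or without a horizon (Theorem~\ref{thm:point}). So the two semantics, which behave alike for the verification problems of~\cite{dzcv}, are separated by the equivalence problem.

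\myparagraph{Organization}
Section~\ref{sec:logic} recalls the logic, and Section~\ref{sec:game} develops the game. Section~\ref{sec:decide} treats the decision problems for the interval-based semantics, and Section~\ref{sec:point} treats the point-based semantics. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and open questions.

\section{The logic \hcmtl}
\label{sec:logic}

Fix a nonempty finite set $P$ of propositions and a \emph{horizon} $N\in\{1,2,\dots\}\cup\{\infty\}$. The case $N=\infty$ is the general semantics. Until Section~\ref{sec:point} the semantics is interval-based.

\subsection{Timed Automata}

We use the model of~\cite{dzcv}. A timed automaton has finitely many states, some initial and some final, and finitely many clocks. Each state carries a label in $2^P$ and clock constraints. Each edge carries a guard and a set of clocks to reset. Constraints and guards compare clocks with natural numbers.

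A \emph{configuration} at time $t$ is a pair $q=(v,r)$, where $v$ is a state and $r(x)\le t$ is the time of the last reset of clock $x$. The value of $x$ is $t-r(x)$. We allow negative reset times only when $N=\infty$.

A \emph{run from $(t,q)$} is a finite sequence $\rho=(v_1,I_1)\cdots(v_n,I_n)$, together with an edge from each $v_j$ to $v_{j+1}$, such that:
\begin{itemize}
\item $v_1=v$ and $v_n$ is final;
\item the $I_j$ are nonempty bounded intervals that partition, in this order, an interval $\dom\rho\subseteq[t,N)$ containing $t$;
\item the constraints of $v_j$ hold throughout $I_j$, and the guard of the $j$th edge holds at time $\sup I_j$, before its resets. These resets have time $\sup I_j$ and are in force from $I_{j+1}$ on.
\end{itemize}
Thus all runs are accepting. We write $\rho(s)$ for the configuration at time $s\in\dom\rho$. The \emph{trace} $\tr\rho$ maps $s\in[t,N)$ to the label of $\rho(s)$, and to $\bot$ if $s\notin\dom\rho$. A configuration is \emph{live} at $t$ if it has a run. It is \emph{initial} if its state is initial and its reset times are $0$. An \emph{execution} is a run from an initial configuration at time $0$.

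A \emph{signal} is a function $g$ from $[t,N)$ to a finite set that has finitely many maximal intervals of constancy. Its set of discontinuities in $(t,N)$ is $\disc g$. Traces are signals.

\subsection{Syntax and Semantics}

Formulas are given by
\[
\varphi::=p_\pi\mid\bar p_\pi\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\,U_I\,\varphi\mid\exists\pi\,\varphi ,
\]
where $p\in P$, $\pi$ is a path variable, and $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The operators $\wedge,\to,F_I,G_I,\forall$ are derived as usual, and $I=[0,\infty)$ is omitted. Bound variables are renamed apart.

An \emph{environment} $e$ assigns traces $e_\pi$ to finitely many variables. We view it as a single signal, restricted to the times from the present on. A formula is evaluated at a time $s<N$, in an environment $e$, along the last quantified run $\rho$:
\begin{itemize}
\item $p_\pi$ holds iff $e_\pi(s)\ne\bot$ and $p\in e_\pi(s)$.
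\item $\bar p_\pi$ holds iff $e_\pi(s)\ne\bot$ and $p\notin e_\pi(s)$.
\item $\varphi_1U_I\varphi_2$ holds iff $\varphi_2$ holds at some $s'\in(s,N)$ with $s'-s\in I$, and $\varphi_1$ holds throughout $(s,s')$.
\item $\exists\pi\,\varphi$ holds iff $s\in\dom\rho$ and, for some run $\rho_1$ from $(s,\rho(s))$, $\varphi$ holds at $s$ in $e[\pi\mapsto\tr\rho_1]$ along $\rho_1$.
\end{itemize}
This is the semantics of~\cite{dzcv}, because all operators look forward and the branches of an execution at time $s$ correspond to the runs from its configuration at $s$. We abbreviate
\[
\hat F\varphi=\varphi\vee F\varphi,\quad \hat G\varphi=\varphi\wedge G\varphi,\quad X\varphi=\varphi\,U\varphi .
\]
So $X\varphi$ holds at $s$ iff $\varphi$ holds on some interval $(s,s+\epsilon)$.

A \emph{state formula} is a Boolean combination of atoms and formulas $\exists\pi\,\varphi$. At $s\in\dom\rho$, its truth depends only on the triple $(s,e,\rho(s))$. A \emph{sentence} is a state formula without free variables. An automaton satisfies the sentence $\exists\pi\,\varphi$ if it holds at $(0,\emptyset,q)$ for some initial $q$. This extends to Boolean combinations.

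\begin{remark}
\label{rm:neg}
The grammar of~\cite{dzcv}, which we call the \emph{original syntax}, is in negation normal form. It has $p_\pi$, $\bar p_\pi$ (written $\neg p_\pi$ there), $\vee,\wedge,F_I,G_I,U_I,\exists$ and $\forall$. It is meant to be closed under negation. However, both atoms fail once $\pi$ has ended, and no atom says that it has. Classical negation supplies this. Our characterizations and upper bounds are for the logic with negation. Our undecidability result holds for both versions.
\end{remark}

\myparagraph{Equivalence Problems}
Write $\A\equiv^N\B$ if $\A$ and $\B$ satisfy the same sentences with horizon $N$.\\[0.1cm]
{\bf [General]} Given $\A$ and $\B$, determine if $\A\equiv^\infty\B$.\\
{\bf [Bounded Time]} Given $\A$, $\B$ and a positive integer $N$, determine if $\A\equiv^N\B$.

\section{A game for \hcmtl}
\label{sec:game}

\subsection{Retimings}

A \emph{retiming} is an increasing bijection $h$ of $\mathbb R$ with $h(s+1)=h(s)+1$ for all $s$. When $N$ is finite we also require $h(0)=0$, so that $h(N)=N$. An \emph{$m$-retiming}, for an integer $m\ge1$, is a retiming that commutes with $s\mapsto s+1/m$. Retimings act on configurations and runs by moving all times in them, and on signals by $hg=g\circ h^{-1}$. To \emph{fix} a set means to fix each of its elements. We use the following standard fact.

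\begin{itemize}
\item[(R)] A retiming maps $(s_1,\dots,s_n)$ to $(s'_1,\dots,s'_n)$ iff the two tuples satisfy the same comparisons $s_i+k\sim s_j$, for $k\in\Z$ and ${\sim}\in\{<,=,>\}$. When $N$ is finite, $0$ is added to both tuples.
\end{itemize}

Indeed, the comparisons make $s_i+k\mapsto s'_i+k$ well defined and increasing, and one interpolates linearly. It follows that the $n$-tuples from a bounded interval meet finitely many orbits. Also, any tuple can be made rational by a retiming that fixes its rational entries. Finally, if $g$ is a signal on $[t,N)$ and $h(t)=t$, then $hg=g$ iff $h$ fixes $\disc g$.

\begin{lemma}
\label{lem:inv}
Let $h$ be a retiming and $\rho$ a run from $(t,q)$.
\begin{enumerate}
\item $h\rho$ is a run from $(h(t),hq)$. A formula holds at $s$ in $e$ along $\rho$ iff it holds at $h(s)$ in $he$ along $h\rho$. For $m$-retimings this extends to formulas with endpoints in $\frac1m\mathbb N\cup\{\infty\}$.
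\item In $e$ along $\rho$, the truth value of a formula changes finitely often in each bounded interval. That of a state formula is a signal.
\end{enumerate}
\end{lemma}

\begin{proof}
Clock constraints and temporal operators only compare differences of times with constants, and $h$ preserves these comparisons. Part 1 follows by induction on formulas.

For part 2, let $Z$ consist of $0$, $t$, $\disc e$, the reset times of $q$, and the endpoints of the intervals of $\rho$. By (R), two times in the same component of $\mathbb R\setminus(Z+\Z)$ are related by a retiming that fixes $Z$, and hence $e$ and $\rho$. So truth values are constant on each component. After $\max Z$, atoms are constant and all formulas $\exists\pi\,\varphi$ are false.
\end{proof}

\subsection{Describing a Signal}

\begin{lemma}
\label{lem:describe}
Let $\chi_1,\dots,\chi_l$ be state formulas and let $g:[t,N)\to\{0,1\}^l$ be a signal. There is a formula $\delta_g$ with the following property. Whenever the truth values of $\chi_1,\dots,\chi_l$ form a signal $g'$ on $[t,N)$, $\delta_g$ holds at $t$ iff $g'=hg$ for a retiming $h$ that fixes $t$. The formula is built from the $\chi_i$ using Boolean connectives, $X$, and $F_I,G_I$ with non-singular $I$.
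\end{lemma}

\begin{proof}
Identify $c\in\{0,1\}^l$ with the corresponding conjunction of the $\chi_i$ and their negations. Put $\eta_0=\mathit{true}$ and
\[
\eta_{k+1}=\textstyle\bigvee_c\bigl(c\wedge F(\neg c\wedge\eta_k)\bigr).
\]
Then $\eta_k$ says that at least $k$ maximal intervals of constancy follow the current one. Suppose $g$ has $n$ such intervals. The first conjunct of $\delta_g$ is $\eta_{n-1}\wedge\neg\eta_n$, which says that $g'$ also has $n$ of them, say $J_1<\dots<J_n$.

Let $s_0=t$ and $s_i=\sup J_i$. For $i\ge1$, the formula $\theta_i=\eta_{n-i}$ defines $J_1\cup\dots\cup J_i$, and $\lambda_i=X\theta_i$ defines $[t,s_i)$. Put $\theta_0=\lambda_0=\mathit{false}$. At time $t$, the formula $\hat F(\theta_i\wedge\neg\theta_{i-1}\wedge c)$ says that the value on $J_i$ is $c$, and $\hat F(\theta_i\wedge\neg\lambda_i)$ says that $s_i\in J_i$. For $0\le i<n$, $0\le j\le n$ and $k\ge1$ we have
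\begin{align*}
s_i<s_j&\iff\hat F(\neg\lambda_i\wedge\lambda_j),\\
s_i+k<s_j&\iff\hat F(\neg\lambda_i\wedge F_{[k,\infty)}\lambda_j),\\
s_i+k>s_j&\iff\hat G(\neg\lambda_i\to F_{(0,k)}\neg\lambda_j)\quad(j<n),\\
s_i+k>N&\iff\hat F(\lambda_i\wedge\neg F_{[k,\infty)}\mathit{true})\quad(s_i>t).
\end{align*}
If $s_i=t$, the comparison of $s_i+k$ with $s_n=N$ is known in advance.

Let $K$ be an integer exceeding all finite differences between endpoints of the intervals of $g$. Add to $\delta_g$ each of the formulas above with $k\le K$, or its negation, according to its value on $g$. These values are invariant under retimings that fix $t$. Conversely, they determine the value on each $J_i$, which endpoints belong to it, and all comparisons in (R). So $g'$ is a retiming of $g$ whenever $\delta_g$ holds.
\end{proof}

\subsection{The Game}

A \emph{position} for $\A$ and $\B$ is a tuple $(t,M,q,q')$. Here $q$ and $q'$ are configurations of $\A$ and $\B$ at time $t$, and $M\subseteq(t,N)$ is a finite set of \emph{marks}. A round is played as follows.
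\begin{enumerate}
\item Spoiler chooses a side, say $q$, and a run $\rho$ from $(t,q)$. The other choice is symmetric.
\item Duplicator \emph{answers} with a retiming $h$ that fixes $M\cup\{t\}$ and a run $\rho'$ from $(t,hq')$ such that $\tr\rho'=\tr\rho$. She loses if she has no answer.
\item Spoiler chooses $s\in\dom\rho$. The next position is
\[
\bigl(s,\ (M\cup\disc\tr\rho)\cap(s,N),\ \rho(s),\ \rho'(s)\bigr).
\]
\end{enumerate}
Let $W_0=\emptyset$. Let $W_{k+1}$ be the set of positions where Spoiler has a run such that, for every answer, some $s$ leads into $W_k$. These sets increase with $k$. Put $W=\bigcup_kW_k$.

\begin{theorem}
\label{thm:game}
Let $e$ be an environment on $[t,N)$ and let $M=\disc e$. Then $(t,e,q)$ and $(t,e,q')$ satisfy the same state formulas iff $(t,M,q,q')\notin W$.
\end{theorem}

\begin{proof}
We first show, by induction on $k$, that outside $W_k$ the two triples agree on state formulas of quantifier depth at most $k$. Atoms depend only on $e$. Suppose the position is outside $W_{k+1}$, and a formula $\exists\pi\,\varphi$ of depth at most $k+1$ holds at $(t,e,q)$ with witness $\rho$. Duplicator has an answer $(h,\rho')$ for which no $s$ leads into $W_k$.

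Let $e^+=e[\pi\mapsto\tr\rho]$. Its discontinuities are $M\cup\disc\tr\rho$. By induction, state formulas of depth at most $k$ have the same values in $e^+$ along $\rho$ and along $\rho'$, at all times of $\dom\rho$. The same is trivially true after both runs end. As $\varphi$ is a temporal and Boolean combination of such formulas, $\rho'$ witnesses $\exists\pi\,\varphi$ at $(t,e,hq')$. Since $he=e$, Lemma~\ref{lem:inv} shows that the formula holds at $(t,e,q')$.

Next we show, by induction on $k$, that at a position in $W_k$ some state formula separates the triples, for every $e$ with $\disc e=M$. Take a position in $W_{k+1}$ and a winning run $\rho$ for Spoiler, say from $q$. Define $e^+$ as before. Choose an integer $K$ such that all reset times of $q$ and $q'$ are at least $t-K$.

Consider the pairs $(s,\tilde q)$ where $s\in\dom\rho$ and $\tilde q$ is a configuration of either automaton with reset times in $[t-K,s]$. The \emph{type} of such a pair is the set of state formulas true at $(s,e^+,\tilde q)$. Types are preserved by retimings that fix $\{t\}\cup\disc e^+$, so by (R) there are finitely many types. Choose state formulas $\chi_1,\dots,\chi_l$ whose values determine the type, including all atoms over the variables of $e^+$. Let $g$ be the signal of their values along $\rho$. Then $\exists\pi\,\delta_g$ holds at $(t,e,q)$.

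Suppose that it also holds at $(t,e,q')$, with witness $\rho''$. By Lemma~\ref{lem:describe}, a retiming $h$ fixing $t$ maps the signal along $\rho''$ to $g$. The atoms determine the environment, so $he=e$ and $\tr(h\rho'')=\tr\rho$. Hence $h$ fixes $M$, and $h$ together with $\rho'=h\rho''$ is an answer. By Lemma~\ref{lem:inv}, the signal along $\rho'$ is $g$. The reset times in $\rho'$ are at least $h(t-K)=t-K$. Therefore $(s,\rho(s))$ and $(s,\rho'(s))$ have the same type for every $s\in\dom\rho$. But some $s$ leads into $W_k$, which contradicts the induction hypothesis.
\end{proof}

\begin{corollary}
\label{cor:game}
$\A\equiv^N\B$ iff every live initial configuration of either automaton can be paired with an initial configuration of the other so that the position $(0,\emptyset,q,q')$ is not in $W$.
\end{corollary}

\begin{proof}
Sufficiency is immediate from the theorem. Suppose a live initial $q$ has no partner. For each initial $q'$ of the other automaton, choose a sentence $\beta_{q'}$ true at $(0,\emptyset,q)$ and false at $(0,\emptyset,q')$. Then $\exists\pi\bigwedge_{q'}\beta_{q'}$ separates the automata, since every $\beta_{q'}$ is evaluated at the initial configuration of $\pi$.
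\end{proof}

\begin{remark}
\label{rm:rational}
Suppose Duplicator can answer forever using only $m$-retimings. Then the first half of the proof of Theorem~\ref{thm:game} gives agreement on all state formulas with endpoints in $\frac1m\mathbb N\cup\{\infty\}$.
\end{remark}

Call $\A$ and $\B$ \emph{bisimilar} if the partners in Corollary~\ref{cor:game} can be chosen so that Duplicator can answer forever with $h$ the identity. This is the timed version of stuttering bisimilarity, and it implies equivalence.

\section{Deciding equivalence}
\label{sec:decide}

We now state the main results for the interval-based semantics.

\begin{theorem}
\label{thm:general}
The general equivalence problem is $\Pi^0_1$-complete, both for integer and for rational interval endpoints. It is $\Pi^0_1$-hard also for the original syntax, and for pairs of automata that differ only in the strictness of one guard.
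\end{theorem}

\begin{theorem}
\label{thm:bounded}
The bounded time equivalence problem, with integer interval endpoints, is decidable.
\end{theorem}

The proofs proceed in three steps.
\begin{enumerate}
\item We express one round of the game in monadic second order logic.
\item We show that $W$ is computable when $N$ is finite, and recursively enumerable when $N=\infty$.
\item We reduce universality of timed automata to general equivalence.
\end{enumerate}

\subsection{Monadic Second Order Logic}
\label{sec:mso}

The logic $\mso$ has first order variables for times, the relations $<$ and $+1$, and set variables ranging over finite unions of intervals.

\begin{theorem}[\cite{orw}]
\label{thm:orw}
Given a positive integer $L$ and a sentence of $\mso$, it is decidable whether the sentence holds over $[0,L)$.
\end{theorem}

For fixed states, a position is represented by first order variables for $t$ and the reset times, and a set variable for $M$. The set is finite iff it contains no interval of positive length. A run is represented as in~\cite[Section IV-B]{dzcv}. There is one set for each state, and there are two for each edge, according to whether the time of the transition belongs to the old interval or the new one.

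The last reset of a clock $x$ is first order definable from these sets, with default value $r(x)$. Hence ``$\rho$ is a run from $(t,q)$'', ``$\rho(s)=\tilde q$'', ``$\tr\rho=\tr\rho'$'' and ``$s\in\disc\tr\rho$'' are effectively definable over $[0,L)$.

Duplicator's retiming matters only through $hq'$. By (R), a configuration $\tilde q$ has the form $hq'$, with $h$ fixing $M\cup\{t\}$, iff it has the same state as $q'$ and its reset times satisfy the same comparisons. These are the comparisons with one another, with $t$, with each element of $M$, and with $0$ if $N$ is finite. Only offsets $|k|\le L$ matter, so this condition is definable too.

\subsection{Decidability over Bounded Time}

\begin{lemma}
\label{lem:stable}
If $N$ is finite, then $W_k=W_{k+1}$ for some $k$.
\end{lemma}

\begin{proof}
Each $W_k$ is closed under applying a retiming to the whole position, since this preserves the rules. Each $W_k$ is also closed under adding marks. This follows by induction on $k$: extra marks can only remove answers and add marks to the next position.

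Encode a position as a word. Its \emph{named} times are $0$, $t$, and the reset time of each clock on each side. Its other times are the marks. List the fractional parts of all these times in increasing order. For each fractional part write one letter, namely the set of pairs (name or ``mark'', integer part) of the times that have it. Put the pair of states in front as a letter of its own. Integer parts lie in $\{0,\dots,N-1\}$, so the alphabet is finite.

Suppose the word of a position $z$ is a subsequence of the word of $z'$. Each name occurs exactly once in each word. So the embedding gives an increasing map on fractional parts that respects names, and in particular fixes $0$. It extends to a retiming $h$, and $z'$ is $hz$ with some marks added. Hence $z\in W_k$ implies $z'\in W_k$.

If the lemma fails, pick $z_k\in W_{k+1}\setminus W_k$ for every $k$. Higman's lemma~\cite{higman} says that in every infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. We obtain $i<j$ with $z_j\in W_{i+1}\subseteq W_j$, a contradiction.
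\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
By Section~\ref{sec:mso}, from formulas defining $W_k$ over $[0,N)$, one for each pair of states, we can compute formulas defining $W_{k+1}$. Use Theorem~\ref{thm:orw} to test whether $W_k=W_{k+1}$, for $k=0,1,\dots$. By Lemma~\ref{lem:stable} a test eventually succeeds. Then $W=W_k$, because each set in the sequence is determined by its predecessor. The condition of Corollary~\ref{cor:game} is now a sentence of $\mso$ over $[0,N)$.
\end{proof}

\subsection{The Upper Bound over Unbounded Time}

\begin{lemma}
\label{lem:re}
General inequivalence is recursively enumerable, for integer and for rational endpoints.
\end{lemma}

\begin{proof}
Again each $W_k$ is a union of orbits. Every orbit of positions has a rational representative and is defined by finitely many comparisons. We build a list of orbits, starting from the empty list. Consider, infinitely often each, all pairs consisting of a rational position $z$ and a run $\rho$ for Spoiler with rational endpoints. Add the orbit of $z$ if, for every answer to $\rho$, some $s$ leads to an orbit already listed.

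This test is decidable. Let $K$ be an integer such that the reset times of $z$ are at least $t-K$. Retimings that fix $t$ preserve this bound, and every answer has the same domain as $\rho$. So all relevant times lie in a known bounded interval, which an integer translation moves into some $[0,L)$. The outcome depends only on the orbit of the tuple of times in $z$ and $\rho$. We may therefore replace these times by variables constrained to that orbit. The test becomes a sentence of $\mso$ over $[0,L)$.

Every listed orbit is contained in $W$. Conversely, we show by induction on $k$ that every orbit in $W_k$ is listed. Let $z\in W_{k+1}$ be rational. A winning run for Spoiler can be made rational by a retiming that fixes $z$. The positions that can follow have boundedly many marks and have their times in a bounded interval, so they meet finitely many orbits. Those orbits that lie in $W_k$ are eventually all listed, and after that the test succeeds for $z$.

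Liveness is semi-decided by searching for a rational run. Corollary~\ref{cor:game} now gives the claim for integer endpoints. Finally, let $m\A$ be $\A$ with all constants multiplied by $m$. By scaling time, $\A$ and $\B$ agree on all sentences with rational endpoints iff $m\A\equiv^\infty m\B$ for all $m\ge1$.
\end{proof}

\subsection{Undecidability}

Let $\cC$ be a nondeterministic timed automaton that reads finite timed words over $\Sigma$ with positive, strictly increasing timestamps. Deciding whether $\cC$ is \emph{universal}, that is, accepts all such words, is $\Pi^0_1$-hard~\cite{ad,am}. By adding a rejecting sink, we assume that $\cC$ can always read any letter at any time. We construct $\A$ and $\B$ that are equivalent iff $\cC$ is universal.

The difficulty is that Spoiler can interrupt a computation of $\cC$ and change the rest of the word. We therefore give Duplicator a second way to accept, by a mismatch between two pairs of times. She will be able to create a mismatch by retiming, but only after the first pair lies in the past.

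\myparagraph{Scripts}
Let $\Delta=\Sigma\uplus\{\s a,\s b,\s c,\s d\}$, and let $\tau$ and $*$ be new symbols. A \emph{script} is a sequence of events
\[
(\tau,w)(\s a,u_1)(\s b,u_2)(\sigma_1,t_1)\cdots(\sigma_k,t_k)(\s c,u'_1)(\s d,u'_2)
\]
with $k\ge0$, $\sigma_i\in\Sigma$ and strictly increasing times, together with a computation of $\cC$ on the word $(\sigma_i,t_i-u_2)_{i\le k}$. We require
\[
0<w\le1<u_1<u_2<2,\qquad u'_2<u'_1+1,
\]
and at least one of the following:
\begin{enumerate}
\item[(i)] $u_1\le w+1$;
\item[(ii)] $u'_1-u_1\notin\Z$;
\item[(iii)] $u'_2-u_2\notin\Z$;
\item[(iv)] the computation of $\cC$ is accepting.
\end{enumerate}
The event $\tau$ serves to defeat rational constants. If $w$ is close to $1$, then (i) holds unless $u_1$ and $u_2$ lie in a very short interval.

\myparagraph{The automata}
An execution of $\A$ follows a script up to some event $(\ell,f)$ with $\ell\in\Delta$. We call this part, including time $f$, \emph{working}. It then chooses $o\in\{\ell,*\}$ and an integer $n>f$. It stays in a state $\mathit{exit}_o$ during $(f,n)$, and ends in the final state $\mathit{out}_o$ at the single instant $n$. We take $P=\Delta\cup\{*\}$. The state $\mathit{out}_o$ is labelled $\{o\}$ and all other states are labelled $\emptyset$. The automaton $\B$ is the same, except that it requires $w<1$.

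These are timed automata with one initial state. Events are represented by states that last a single instant, enforced by a clock that is reset on entry and constrained to be $0$. They alternate with waiting states. The finite control stores the stage of the script, the state of $\cC$, and whether (i) and (ii) hold. The clocks of $\cC$ are reset at $\s b$. Clocks started at $0$, $w$ and $u'_1$ check the inequalities.

Integrality is checked by three \emph{periodic} clocks, started at $0$, $u_1$ and $u_2$. Once started, such a clock is constrained to be at most $1$. Every edge has variants that also reset periodic clocks equal to $1$, and waiting and exit states have self-loops that do only this. These resets never restrict the possible continuations of a script. A periodic clock has value $0$ or $1$ iff an integer time has passed since it was started.

The two automata differ only in the guard of the edge into the $\tau$-state, which is $x\le1$ in $\A$ and $x<1$ in $\B$. This edge needs no variants, since a reset due at time $1$ can be made on leaving that state.

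\begin{lemma}
\label{lem:dup}
If $\cC$ is universal, then for every horizon, $\A$ and $\B$ agree on all sentences with rational endpoints.
\end{lemma}

\begin{proof}
Fix $m\ge1$. By Remark~\ref{rm:rational}, it suffices to let Duplicator answer forever with $m$-retimings. All her retimings will fix $0$. They therefore map scripts to scripts. They also fix all marks, because traces change only at integers.

With each configuration we keep the initial part of an execution that leads to it, and retime this part along with the configuration. Duplicator maintains one of the following conditions at the current time $t$.
\begin{itemize}
\item[(A)] The configurations are equal and $\tau$ has occurred, or both are in the same exit state or the same final state.
\item[(B)] $t\le1-1/m$ and $\tau$ has occurred on neither side.
\item[(C)] $t>1-1/m$ and both sides are working. On each side, $\tau$ has not occurred or occurred after $1-1/m$. Both sides have seen the same sequence of letters of $\Delta$, and one has a $\Delta$-event at $t$ iff the other has. If $\s c$ has occurred, it occurred at the same time on both sides.
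\end{itemize}
Initially (B) holds. Unless stated otherwise, $h$ is the identity. In case (A), Duplicator copies Spoiler's continuation.

In case (B), if Spoiler chooses $w<1$, she copies his run. Every next position satisfies (B) or (C) before time $w$, and (A) from then on. If he chooses $w=1$, she performs $\tau$ at a time in $(1-1/m,1)$ and copies his $\Delta$-events and his exit. She uses an accepting computation of $\cC$, which exists by universality, so (iv) holds. The next position satisfies (B) up to time $1-1/m$, then (C), and (A) after the exit.

In case (C), if $\tau$ has not occurred on her side, then $t<1$ and she performs it at a time in $(t,1)$. She copies Spoiler's future $\Delta$-events, with their times, and his exit. As $\cC$ never blocks, the only possible obstacle is a future event $\s d$, for which she needs one of (i)--(iv). Suppose there is such an event. Let $w,u_1,u_2$ be her times, and let $u'_1,u'_2$ be the common times of $\s c$ and $\s d$.

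If $\s b$ has not yet occurred, she chooses an accepting computation of $\cC$. So assume that it has, and that (i)--(iii) would all fail. Failure of (i) gives
\[
2-1/m<u_1<u_2<2 .
\]
Thus $0,u_1,u_2$ are pairwise incongruent modulo $1/m$. By (R), scaled by $m$, a time that is incongruent to every element of a finite set can be moved to any nearby time by an $m$-retiming fixing that set. There are two cases.
\begin{itemize}
\item If $t<u'_1$, choose $i$ such that $u_i$ is incongruent to $t$. She moves $u_i$ slightly, fixing $0$ and $t$. Then $u'_i-h(u_i)\notin\Z$, so (ii) or (iii) holds.
\item If $u'_1\le t<u'_2$, note that $u'_2-u'_1$ and $u_2-u_1$ lie in $(0,1)$ and differ by an integer, so they are equal. Hence $[u'_1,u'_2]$ is an integer translate of $[u_1,u_2]$. It follows that $u_2$ is incongruent modulo $1/m$ to each of $0$, $u'_1$ and $t$. She moves $u_2$ slightly, fixing these three times. Then (iii) holds.
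\end{itemize}
Both retimings preserve (C). The next position satisfies (C) while the runs are working and (A) afterwards.
\end{proof}

For the converse we need formulas that detect the unlabelled events. For $o\in P$ and $\ell\in\Delta$, put
\begin{align*}
\s{can}_o&=\exists\pi\,\hat Fo_\pi,\\
\s{ev}_\ell&=\s{can}_*\wedge\exists\pi\,X(\s{can}_\ell\wedge\neg\s{can}_*).
\end{align*}
Along an execution, $\s{can}_*$ holds throughout the working part. In $\mathit{exit}_o$ and $\mathit{out}_o$, the formula $\s{can}_{o'}$ holds just for $o'=o$. Thus $\s{ev}_\ell$ says that the execution is working and has a branch that is in $\mathit{exit}_\ell$ immediately afterwards. So it holds exactly at the $\ell$-events.

\begin{lemma}
\label{lem:spoil}
If $\cC$ is not universal, then for $N=\infty$ some sentence in the original syntax, with non-singular integer intervals, is true in $\A$ and false in $\B$.
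\end{lemma}

\begin{proof}
Let $\omega$ be a rejected word. Every image of $\omega$ under a retiming fixing $0$ is rejected too. Apply Lemma~\ref{lem:describe} to the formulas $\s{ev}_\sigma$, $\sigma\in\Sigma$, and to the signal on $[0,\infty)$ that records the events of $\omega$. Translations are retimings. So the resulting formula $\delta$ holds at $u_2$ iff the $\Sigma$-events, measured from $u_2$, form such an image of $\omega$.

Let $n$ be an integer exceeding the duration of $\omega$ by more than $1$. Write $D\chi=F_{(0,n]}\chi\wedge F_{[n,\infty)}\chi$. If $\chi$ holds at most once, this says that it holds exactly $n$ time units from now. Put
\[
\psi=\exists\pi\bigl(F(\s{ev}_{\s a}\wedge D\,\s{ev}_{\s c})\wedge F(\s{ev}_{\s b}\wedge D\,\s{ev}_{\s d}\wedge\delta)\bigr).
\]
We claim that at a time $t>1$ before the event $\s a$, $\psi$ holds iff $t<w+1$. A witness completes a script that violates (ii)--(iv), so $t<u_1\le w+1$. Conversely, if $t<w+1$, choose $t<u_1<u_2<w+1$, play $\omega$ from $u_2$, and set $u'_i=u_i+n$. This is a script by (i). Now let
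\[
\Phi=\exists\pi_1\,G_{[1,2)}\,\forall\pi_2\,G\,(F\,\s{ev}_{\s a}\to\psi).
\]
In $\A$, choose $\pi_1$ with $w=1$. All its branches from time $1$ on have $w=1$, and every time before $\s a$ is below $2$. So $\Phi$ holds. In $\B$, every $\pi_1$ has $w<1$, and has a branch at time $1$ with $u_1>w+1$. On that branch the implication fails at time $w+1$. So $\Phi$ fails.

It remains to remove negations. Until occurs only in $X$, and $\neg X\chi$ is equivalent to $X\neg\chi$ by Lemma~\ref{lem:inv}. The other operators have their duals in the original syntax. After writing $\mathit{true}$ as $\s{can}_*\vee\neg\s{can}_*$, we can therefore push all negations down to the formulas $\s{can}_o$. Every run shows exactly one proposition, so $\neg\s{can}_o$ is equivalent to $\forall\pi\bigvee_{o'\ne o}\hat Fo'_\pi$.
\end{proof}

Lemmas~\ref{lem:re}, \ref{lem:dup} and~\ref{lem:spoil} together prove Theorem~\ref{thm:general}. The construction also separates equivalence from bisimilarity.

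\begin{example}
\label{ex:strict}
Let $\Sigma=\{\sigma\}$. Let $\cC$ accept the empty word and, on its first letter, guess the parity of the length of the word and accept if the guess is right. It is universal, so $\A$ and $\B$ agree on all sentences with rational endpoints. For $4\le N\le\infty$ they are not bisimilar.

Suppose Duplicator never retimes. She must copy all $\Delta$-events, since otherwise some $\s{ev}_\ell$ differs and Spoiler wins by Theorem~\ref{thm:game}. Spoiler always plays in $\A$. He first chooses $w=1$ and stops at time $1$, when Duplicator has chosen some $w'<1$. Next he plays $\s a,\s b,\sigma$ inside $(w'+1,2)$ and stops at $\sigma$. Her computation of $\cC$ now rejects at least one parity. He completes a word of that parity before time $2$ and takes $u'_i=u_i+1$. He may perform $\s d$ by (i), and she may not.
\end{example}

\section{Point-based Semantics}
\label{sec:point}

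\subsection{Timed Automata and the Logic}

In the point-based semantics of~\cite{dzcv}, an automaton has one initial state, and labels $\sigma\subseteq P$ are on its edges. An execution is a finite sequence of transitions, called events, that ends in a final state. We take their times to satisfy $0<t_1<\dots<t_n<N$.

The atoms $p_\pi$ and $\bar p_\pi$ can hold only at events of $\pi$, and refer to the label of the event. So $\s{on}_\pi=p_\pi\vee\bar p_\pi$ says that $\pi$ has an event now. Temporal operators range over the times at which some execution in the environment has an event. A nested quantifier, at a time $t$ no later than the end of the last quantified execution, ranges over the executions that agree with it up to and including $t$. At later times its range is empty. As before, retimings that fix $0$ preserve executions and truth.

Consider the transition system whose nodes are the pairs $(t,q)$ with $q$ live at $t$. It has a step labelled $(\sigma,s)$ from $(t,q)$ to $(s,\tilde q)$ if $s>t$ and a $\sigma$-transition at time $s$ takes $q$ to $\tilde q$. A node satisfies $\s{fin}$ if its state is final. Two automata are \emph{timed bisimilar} if their initial nodes are related by a bisimulation that respects $\s{fin}$, or if neither has an execution.

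\subsection{Equivalence Is Bisimilarity}

Every transition is now observable. This lets a sentence lay down all the reference points it needs before it starts to branch.

\begin{theorem}
\label{thm:point}
In the point-based semantics above, for every horizon $N\le\infty$, $\A\equiv^N\B$ iff $\A$ and $\B$ are timed bisimilar. Both equivalence problems are decidable in exponential time.
\end{theorem}

\begin{proof}
Suppose the automata are timed bisimilar. Call two executions \emph{matched} if they have the same timed word and their nodes are bisimilar initially and after every event. By following the bisimulation step by step, every execution has a match. Likewise, for matched executions, every branch of one at time $t$ is matched by a branch of the other at $t$. By induction on formulas, environments of pairwise matched executions satisfy the same formulas.

For the converse, we first describe a tuple of timed words $\omega_1,\dots,\omega_n$ up to retiming. Let $s_1<\dots<s_l$ be all their event times. Put
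\begin{align*}
\s{ref}&=\textstyle\bigvee_{i\le n}\s{on}_{\pi_i},\\
\nu_0&=\mathit{true},\qquad\nu_{k+1}=F(\s{ref}\wedge\nu_k),\\
\s{at}_j&=\s{ref}\wedge\nu_{l-j}\wedge\neg\nu_{l-j+1}.
\end{align*}
If $\pi_1,\dots,\pi_n$ have $l$ event times in all, then $\s{at}_j$ holds exactly at the $j$th, whatever other executions are in the environment. Let $I(d)$ be $[d,d]$ if $d$ is an integer and $(\lfloor d\rfloor,\lceil d\rceil)$ otherwise. Let $\gamma_j$ specify the values of all atoms of the $n$ words at $s_j$. Define $\delta$ as the conjunction of $\nu_l\wedge\neg\nu_{l+1}$, of $F_{I(s_j)}(\s{at}_j\wedge\gamma_j)$ for all $j$, and of
\[
F(\s{at}_i\wedge F_{I(s_j-s_i)}\s{at}_j)\qquad(i<j).
\]
By (R), $\delta$ holds at time $0$ iff a retiming fixing $0$ maps the words of $\pi_1,\dots,\pi_n$ to $\omega_1,\dots,\omega_n$.

Now suppose $\A\equiv^N\B$. The case $n=1$ shows that they accept the same timed words. We may assume that they accept at least one. Suppose they are not timed bisimilar. Each node has finitely many successors for each label. By the Hennessy--Milner theorem~\cite{hm}, some finite formula $\alpha$, built from $\s{fin}$, Boolean connectives and modalities $\langle\sigma,s\rangle$, holds at the initial node of $\A$ and fails at that of $\B$.

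If no accepted word has an event at time $s$, then $\langle\sigma,s\rangle\beta$ is false at all reachable nodes, and we replace it by $\mathit{false}$. So we can choose accepted words $\omega_1,\dots,\omega_n$, with $n\ge1$, whose event times $s_1,\dots,s_l$ include every time in $\alpha$. Define a translation that commutes with Boolean connectives by
\begin{align*}
\s{fin}^\circ&=\exists\pi\,G\,\neg\s{on}_\pi,\\
(\langle\sigma,s_j\rangle\beta)^\circ&=\exists\pi\,\bigl(\neg\s{on}_\pi\,U\,(\s{at}_j\wedge\sigma_\pi\wedge\beta^\circ)\bigr).
\end{align*}
Here $\pi$ is fresh and $\sigma_\pi$ is the conjunction of atoms saying that $\pi$ has an event labelled $\sigma$.

Assume that $\pi_1,\dots,\pi_n$ carry exactly the words $\omega_1,\dots,\omega_n$. Evaluate $\beta^\circ$ at time $0$ or at an event of the last quantified execution. By induction on $\beta$, it has the value of $\beta$ at the current node of that execution. Indeed, the first clause asks for a branch that stops now. The second asks for a branch whose next event is $(\sigma,s_j)$ and leads to a node satisfying $\beta$.

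Hence $\A$ satisfies $\exists\pi_1\cdots\exists\pi_n(\delta\wedge\alpha^\circ)$, and so does $\B$. After a retiming, the witnesses in $\B$ carry exactly $\omega_1,\dots,\omega_n$. Then $\alpha$ holds at the initial node of $\B$, a contradiction.

Decidability follows by the region argument of \v{C}er\=ans~\cite{cerans}. Take the regions over the clocks of both automata, with a global clock if $N$ is finite. Liveness is a union of regions, and each refinement step for bisimilarity maps unions of regions to unions of regions. There are exponentially many regions, so the greatest fixed point is computed in exponential time.
\end{proof}

\section{Related Work}
\label{sec:related}

The logic and its two semantics are due to Deka et al.~\cite{dzcv}, who study verification. We use their encoding of runs in $\mso$ and their representation of events by instantaneous states. The decidability of $\mso$ over bounded time is due to Ouaknine, Rabinovich and Worrell~\cite{orw}. They also prove that metric temporal logic is expressively complete over bounded time, a result close in spirit to Lemma~\ref{lem:describe}. Ho, Zhou and Jones~\cite{hzj} study linear timed hyperproperties. Their undecidability proofs already use auxiliary traces to point at instants.

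Logical characterizations of bisimilarity go back to Hennessy and Milner~\cite{hm} and to Browne, Clarke and Grumberg~\cite{bcg}. Finkbeiner and Rabe~\cite{fr} determine the equivalences induced by untimed hyperlogics. Theorem~\ref{thm:point} is a timed counterpart of their result for \textsf{HyperCTL*}. Example~\ref{ex:strict} shows that this result does not carry over to the interval-based semantics.

For timed automata, bisimilarity is decidable~\cite{cerans} and is captured by modal logics that have their own clocks~\cite{llw}. Lieb and Lochau~\cite{ll} study witnesses and counterexamples for it. The closest work to ours is by Alur, Courcoubetis and Henzinger~\cite{ach}. They show that observers with $k$ clocks give strict hierarchies of decidable equivalences that converge to the timed ones. In our setting the observer has no fixed stock of clocks, and obtains its reference points from the system under observation.

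Retimings are the timed automorphisms used by Boja\'nczyk and Lasota~\cite{bl}. Sorting times by fractional part in order to apply Higman's lemma is a known technique, used for instance by Ouaknine and Worrell~\cite{ow} for one-clock language inclusion. There the word records the clock values of many computations. Here it records the marks left by path quantifiers.

\section{Conclusions and future work}
\label{sec:concl}

For {\hcmtl} with negation and integer endpoints, we characterized when two timed automata satisfy the same sentences. In the interval-based semantics the equivalence is $\Pi^0_1$-complete in general and decidable up to an integer horizon. In the point-based semantics of Section~\ref{sec:point} it is timed bisimilarity of live configurations, and is decidable in both cases.

\myparagraph{Complexity}
The termination proof for Theorem~\ref{thm:bounded} gives no explicit bound on the number of iterations. We do not know whether the problem is elementary.

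\myparagraph{Other variants}
By scaling, bounded time equivalence is decidable when the endpoints are multiples of $1/m$ for a given $m$. We leave open whether it is decidable in the interval-based semantics for all rational endpoints at once. We also leave open the exact equivalence induced by the original syntax without negation.

\end{document}
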